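# Which principal component, if any, shows two recently separated populations?

Claude

*Autonomous unpublished manuscript*

**Running headline:** PC scores and linked markers

## Abstract

Principal component scores reproduce a population structure when the signal is pervasive and its eigenvalue grows linearly with the number of variables. The standard example is genetic drift, and we determine how far the signal can be weakened in this example. We consider centered, unstandardized genotypes of $n$ haploid genomes of length $L$ under the neutral coalescent with recombination. The genomes are sampled equally from two populations that separated at time $t$, and we put $\tau=Lt^2$. We assume that $n$ grows faster than every power of $\log L$, that $n\le L^{1/50}$, and that $n^{-1+\epsilon}\le\tau\le n$ for a fixed $\epsilon>0$.

We prove that some sample score vector is consistent for the population labels if and only if $\sqrt n\,\tau\to\infty$. The first one is consistent only if $\tau\to\infty$. For fixed $\tau$, the number of components preceding the informative one is asymptotically Poisson with mean $1/(2\tau)$, whatever the sample size. If $\sqrt n\,\tau\to0$, every score vector is asymptotically uncorrelated with the labels. The labels are nevertheless recoverable in the whole range, by truncating the entries of the dual covariance matrix.

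## 1 Introduction

A plot of two principal component (PC) scores is often the first picture drawn of a genetic data set. Hellton & Thoresen (2017) explained why such plots can be trusted when the variables far outnumber the observations. A pervasive signal has an eigenvalue proportional to the dimension, and under a mixing condition on the noise, the sample scores converge to scaled and rotated population scores. Their leading example was the drift of allele frequencies in separated populations.

The drift signal is proportional to the time since separation, so it is natural to ask how recent the separation may be. For independent markers, the answer is the phase change of Patterson et al. (2006), and additional individuals compensate for a weaker signal. However, the process that produces the drift also links the markers. Individuals share segments inherited from recent ancestors, and a larger sample contains longer shared segments.

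We answer the question in the standard neutral model, for two equally sampled populations and under the growth conditions (A1) and (A2) of Section 4. Each long shared segment creates a component of its own. As the signal weakens, these components first overtake the population component and then mix with it. The second effect gives a lower bound on the signal strength that applies to all components simultaneously, and we show that its order is exact.

Section 2 reviews earlier results, and Section 3 presents the model. Section 4 states the theorems, and Section 5 describes the three resulting types of score plot. The proofs are collected in the Appendix.

## 2 Principal component analysis

### 2.1 Methods and notation

Let $X$ be a $p\times n$ data matrix and $H=I-\mathbf 1\mathbf 1^T/n$ the centering matrix. Up to a factor $n$, the dual covariance matrix is
$$G=HX^TXH .$$
Let $\hat u_1,\dots,\hat u_{n-1}$ be orthonormal eigenvectors of $G$ orthogonal to $\mathbf 1$, ordered by decreasing eigenvalue. The standardized sample scores are $\hat z_j=\sqrt n\,\hat u_j$.

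The population scores are the labels $z\in\{-1,1\}^n$, with $\sum_i z_i=0$, and we write $u=z/\sqrt n$. Define
$$r_j=\hat u_j^Tu,\qquad r_{\max}=\max_j|r_j|,$$
and let $j^*$ be the first index attaining the maximum. Thus $r_j$ is the correlation between the $j$th sample scores and the labels. A score vector is called *consistent* if its absolute correlation tends to one in probability.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Finally, $\Omega_{ij}=e_ie_j^T+e_je_i^T$.

### 2.2 Summary of earlier results

For fixed $n$, Shen et al. (2012) described the sample scores when the spiked eigenvalues grow faster than $p$. Hellton & Thoresen (2017) treated eigenvalues $\sigma_j^2p$. They also showed that in a plot of component $j$, the spiked components left out of the plot contribute noise. For normal scores its variance is approximately
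$$\frac1n\sum_l\left(\frac{\sigma_j^2}{\sigma_l^2}-1\right)^{-2},\tag{1}$$
where the sum runs over the omitted components. Jung et al. (2018) and Jung (2022) added convergence rates and bias corrections. For proportional $n$ and $p$, Lee et al. (2010) and Dey & Lee (2019) found the limiting correlation between sample and population scores. In these results, the informative sample component has the same number as its population counterpart.

In genetics, Patterson et al. (2006) located the phase change for $p$ independent markers at a divergence of order $(np)^{-1/2}$. Bryc et al. (2013) proved separation of eigenvalues for independent markers, and observed that related individuals distort the spectrum. McVean (2009) expressed the expected dual matrix through coalescence times. Lawson et al. (2012) showed empirically that haplotype sharing reveals structure missed by ordinary scores.

The lengths of shared segments were studied by Palamara et al. (2012) and Carmi et al. (2013). The decay of dependence along the genome was studied by Depperschmidt et al. (2015) and Terhorst (2026).

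Two known phenomena for random matrices underlie our results. The largest eigenvalues of a heavy-tailed matrix follow its largest entries (Soshnikov, 2004; Auffinger et al., 2009). Also, a flat rank-one term can mix with localized eigenvectors of nearly the same eigenvalue, as Aizenman et al. (2015) studied for a diagonal random matrix. We show that the coalescent produces both phenomena, and derive the resulting thresholds for the scores.

## 3 Pervasiveness and linkage

### 3.1 The genetic model

We use the coalescent with recombination (Hudson, 1983; Griffiths & Marjoram, 1997), with no Markov approximation along the genome. Each genome is a single chromosome $[0,L)$. The two populations and their ancestral population have the same size, and time $s$ runs backwards.

**Definition 1 (Split model).** A *lineage* is a block of a partition of $\{1,\dots,n\}\times[0,L)$. At time zero the lineages are the $n$ genomes. They evolve as follows.

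1. Each pair of lineages merges at rate 1. Before time $t$, this is allowed only if their individuals have the same label.
2. Each lineage is cut at position $x$ at rate $dx$, into its parts to the left and right of $x$. Empty parts are discarded.
3. Each lineage mutates at $x$ at rate $\theta\,dx$. The mutation gives a variable that equals 1 for the individuals $i$ with $(i,x)$ in the lineage, and 0 for the others.

The non-constant variables are the rows of $X$. The mutation rate $\theta>0$ is fixed.

### 3.2 Signal and shared segments

For given $n$ and $t$, the expected number of variables is proportional to $L$. Equation (5) below gives
$$\mathrm E\,G=\theta LH+\tfrac12\theta Lt\,zz^T .$$
For fixed $t$, this is a pervasive signal with a linearly growing eigenvalue. We let $t$ decrease, and put
$$\tau=Lt^2,\qquad \lambda=\frac{n\sqrt\tau}{2},\qquad k=\frac1{2\tau}=\frac{n^2}{8\lambda^2}.$$
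In units of $\theta\sqrt L$, the signal eigenvalue is $\lambda$.

In the same units, a segment of length $\ell\sqrt L$ shared by individuals $i$ and $j$ adds approximately $\ell\,\Omega_{ij}$ to $G$. Proposition 1 in the Appendix shows that these terms behave like a Poisson process, with intensity $\ell^{-3}d\ell$ for each pair in the same population. There are about $n^2/4$ such pairs, so $k$ is asymptotically the expected number of segments stronger than the signal. It does not depend on $n$.

## 4 Asymptotic results for sample scores

All limits are taken as $L\to\infty$, under the following conditions.

- **(A1)** The sample size satisfies $n\le L^{1/50}$, and $n/(\log L)^a\to\infty$ for every $a$.
- **(A2)** For some fixed $\epsilon>0$, we have $n^{-1+\epsilon}\le\tau\le n$.

The first theorem identifies the informative component.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) Suppose $\sqrt n\,\tau\to\infty$. Then $r_{\max}\to1$ in probability. If in addition $\tau\to\tau_0\in(0,\infty]$, then*
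$$j^*-1\ \xrightarrow{d}\ \mathrm{Poisson}\left(\frac1{2\tau_0}\right),$$
*while if $\tau\to0$, then $2\tau j^*\to1$ in probability.*

*(b) Suppose $\tau$ is bounded, and fix $j$. Up to sign, $\hat u_j$ is within $o_P(1)$ either of $u$ or of a vector $(e_i+e_{i'})/\sqrt2$ with $i\neq i'$ and $z_i=z_{i'}$. If $\tau\to0$, the second alternative holds.*

The second theorem is the lower bound.

**Theorem 2.** *There is an absolute constant $c>0$ such that, under (A1) and (A2),*
$$\mathrm E\,r_{\max}^4\le\frac{\sqrt n\,\tau}{c+\sqrt n\,\tau}+o(1).$$
*In particular, $r_{\max}\to0$ in probability if $\sqrt n\,\tau\to0$.*

Applying the two theorems along subsequences gives, under (A1) and (A2),
$$|r_1|\xrightarrow{P}1\iff\tau\to\infty,\qquad\qquad r_{\max}\xrightarrow{P}1\iff\sqrt n\,\tau\to\infty .$$

The third theorem shows that the information is still present in $G$ when the scores fail.

**Theorem 3.** *Assume (A1) and (A2). In the matrix $G-\{\operatorname{tr}G/(n-1)\}H$, replace every entry exceeding $(\operatorname{tr}G)^{1/2}(\log\operatorname{tr}G)^2$ by this value. The leading unit eigenvector $\tilde u$ of the resulting matrix satisfies $|\tilde u^Tu|\to1$ in probability.*

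### 4.1 The noise term

Equation (1) suggests the threshold, although it was derived for a different model. Regard the shared segments as omitted components. Near $\lambda$ their strengths have spacings of order $\lambda/k$, so
$$\frac1n\sum_{\ell}\left(\frac\lambda\ell-1\right)^{-2}\quad\text{is of order}\quad\frac{k^2}{n}=\frac1{4n\tau^2}.$$
Each segment involves only two individuals, but the nearest ones are close enough to $\lambda$ to matter once $\sqrt n\,\tau$ is bounded. This calculation is only a guide, and the proofs do not use it.

## 5 Implications for visualization of sample scores

Under (A1) and (A2) there are three main cases.

### 5.1 Case I: Leading component

If $\tau\to\infty$, the first component shows the populations. If $\tau$ is fixed, the usual plot of the first two components contains the population axis with limiting probability $(1+k)e^{-k}$. At $\tau=1/4$ this is about $0.41$, and adding individuals within the range (A1) does not raise the limit.

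### 5.2 Case II: Displaced component

If $\tau\to0$ and $\sqrt n\,\tau\to\infty$, each of the first few components shows two outlying individuals. A single later component is still consistent, and its number is asymptotic to $1/(2\tau)$. An analysis that retains a fixed number of leading components discards it.

### 5.3 Case III: No component

If $\sqrt n\,\tau\to0$, choose any fixed number $d$ of components, even with knowledge of the labels. Regressing $z$ on them explains at most the fraction $d\,r_{\max}^2=o_P(1)$ of its variance. No scaling or rotation of such a plot therefore approximates the population scores in mean square. The truncated matrix of Theorem 3 still shows the populations on its first axis.

## 6 Discussion

In the drift example, the signal eigenvalue of the covariance matrix is proportional to $Lt$, and it need not be linear in $L$. Under (A1) and (A2), the first score vector is consistent exactly when $Lt\gg\sqrt L$. Some score vector is consistent exactly when $Lt\gg\sqrt L\,n^{-1/4}$. This is how far the conclusion of Hellton & Thoresen (2017) can be extended in this model. Truncation, a standard remedy for heavy tails, works down to $\sqrt L\,n^{-1/2+\epsilon/2}$, close to the scale for independent markers.

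The results have several limits. The exponent $1/50$ comes from the approximation in Appendix A and has not been optimized. We treat one chromosome and unstandardized variables. Theorem 2 concerns correlation, so it does not exclude that some component shows the labels after outlying individuals are removed and the remaining plot is magnified.

## References

Aizenman, M., Shamis, M. & Warzel, S. (2015). Resonances and partial delocalization on the complete graph. *Ann. Henri Poincaré* **16**, 1969–2003.

Auffinger, A., Ben Arous, G. & Péché, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* **45**, 589–610.

Bryc, K., Bryc, W. & Silverstein, J. W. (2013). Separation of the largest eigenvalues in eigenanalysis of genotype data from discrete subpopulations. *Theor. Popul. Biol.* **89**, 34–43.

Carmi, S., Palamara, P. F., Vacic, V., Lencz, T., Darvasi, A. & Pe'er, I. (2013). The variance of identity-by-descent sharing in the Wright–Fisher model. *Genetics* **193**, 911–928.

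Depperschmidt, A., Pardoux, E. & Pfaffelhuber, P. (2015). A mixing tree-valued process arising under neutral evolution with recombination. arXiv:1505.01165.

Dey, R. & Lee, S. (2019). Asymptotic properties of principal component analysis and shrinkage-bias adjustment under the generalized spiked population model. *J. Mult. Anal.* **173**, 145–164.

Griffiths, R. C. & Marjoram, P. (1997). An ancestral recombination graph. In *Progress in population genetics and human evolution*, 257–270. Springer.

Hellton, K. & Thoresen, M. (2017). When and why are principal component scores a good tool for visualizing high-dimensional data? *Scand. J. Statist.* **44**, 581–597. arXiv:1401.2781.

Hudson, R. R. (1983). Properties of a neutral allele model with intragenic recombination. *Theor. Popul. Biol.* **23**, 183–201.

Jung, S. (2022). Adjusting systematic bias in high dimensional principal component scores. *Statist. Sinica* **32**, 939–959.

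Jung, S., Lee, M. H. & Ahn, J. (2018). On the number of principal components in high dimensions. *Biometrika* **105**, 389–402.

Last, G. & Penrose, M. (2018). *Lectures on the Poisson process.* Cambridge University Press.

Lawson, D. J., Hellenthal, G., Myers, S. & Falush, D. (2012). Inference of population structure using dense haplotype data. *PLoS Genet.* **8**, e1002453.

Lee, S., Zou, F. & Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* **38**, 3605–3629.

McVean, G. (2009). A genealogical interpretation of principal components analysis. *PLoS Genet.* **5**, e1000686.

Palamara, P. F., Lencz, T., Darvasi, A. & Pe'er, I. (2012). Length distributions of identity by descent reveal fine-scale demographic history. *Am. J. Hum. Genet.* **91**, 809–822.

Patterson, N., Price, A. L. & Reich, D. (2006). Population structure and eigenanalysis. *PLoS Genet.* **2**, e190.

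Pollard, D. (2002). *A user's guide to measure theoretic probability.* Cambridge University Press.

Shen, D., Shen, H., Zhu, H. & Marron, J. S. (2012). High dimensional principal component scores and data visualization. arXiv:1211.2679.

Soshnikov, A. (2004). Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails. *Electron. Commun. Probab.* **9**, 82–91.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423–439.

Terhorst, J. (2026). Rates of forgetting for the sequentially Markov coalescent. arXiv:2604.20629.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

# Appendix

We assume (A1) and (A2) throughout. Constants $C$ and $c$ may change from line to line. They may depend on $\theta$ in Appendices A and D. "With high probability" means with probability tending to one. We write $\xi\prec a$ if $|\xi|\le a(\log L)^C$ with high probability for some $C$. By (A1), such logarithmic factors are smaller than every positive power of $n$.

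Besides the Weyl, interlacing and Davis–Kahan inequalities, we use three standard results.

- **Strassen (1965).** Let $P,Q$ be laws on a finite-dimensional normed space, and let $F^a$ be the closed $a$-neighborhood of $F$. If $P(F)\le Q(F^a)+\beta$ for all closed $F$, then $P$ and $Q$ have a coupling in which the distance exceeds $a$ with probability at most $\beta$.
- **Tropp (2012).** A sum $S$ of independent centered symmetric $n\times n$ matrices of norm at most $a$ satisfies $\|S\|=O_P\{(\|\mathrm ES^2\|\log n)^{1/2}+a\log n\}$. By passing to a limit, this covers compensated Poisson sums with jumps of norm at most $a$. It holds with $a=0$ for centered Gaussian matrices.
- **The Mecke formula** (Last & Penrose, 2018, Theorem 4.1). A Poisson process $\Pi$ with intensity $\mu$ satisfies $\mathrm E\sum_{e\in\Pi}f(e,\Pi)=\int\mathrm Ef(e,\Pi+\delta_e)\,\mu(de)$ for $f\ge0$.

## A Approximation of the dual matrix

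Put $\tilde Y=(G-\theta LH)/(\theta\sqrt L)$. On the orthogonal complement of $\mathbf 1$, it has the same ordered eigenvectors as $G$.

Let $\Pi$ be a Poisson process of *edges* $e=(\{i,j\},\ell)$, where $z_i=z_j$ and $\ell>\sqrt n$, with intensity $\ell^{-3}d\ell$ for each pair. We call $\ell$ the length of the edge, and put $A=\sum_{e\in\Pi}\ell\,\Omega_{ij}$.

**Proposition 1.** *There is a coupling in which $\|\tilde Y-Y\|\le6$ with high probability, where*
$$Y=\lambda uu^T+HAH+B.$$
*Here $B=HBH$ is symmetric and independent of $\Pi$, and $\|B\|=O_P(\sqrt n\log L)$.*

We need two lemmas, both valid for $0\le t\le1$. They use the fact that the partition induced on finitely many points $(i,x)$ is a Markov chain with respect to the full history. The first concerns the classical two-locus chain.

Fix pairs $\{i,j\}$ and $\{i',j'\}$ with $\kappa$ common members. Let $\mathcal E_s(x,y)$ be the event that at time $s$ the points $(i,x),(j,x)$ occupy two different lineages, and $(i',y),(j',y)$ occupy the same two.

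**Lemma 1.** *With $\Delta=|x-y|>0$ and $\phi=\min(s,1/\Delta)$,*
$$P\{\mathcal E_s(x,y)\}\le(e^{-s\Delta}+2\phi)^\kappa(2\phi)^{2-\kappa},\tag{2}$$
$$P\{\mathcal E_s(x,y)\}\le Ce^{-s/2}\min\{1,(s\Delta)^{-2}\}.\tag{3}$$

*Proof.* Kill the chain when the two points at either position merge. Until then, count the lineages containing one of the points from each position. The count starts at $\kappa$, and $\mathcal E_s$ is the event that the chain is alive with count 2.

The count decreases at $\Delta$ times its value. It increases at rate at most 4 from 0, and at most 1 from 1. It is therefore dominated by the sum of two independent chains on $\{0,1\}$ with upward rate 2 and downward rate $\Delta$. This gives (2).

After time $t$ the killing rate is at least 1, which gives an additional factor $e^{-(s-t)_+}$. Since $e^{-s\Delta}+2\phi\le(1+2s)/(s\Delta)$, we obtain (3). ∎

**Lemma 2.** *Take two sets of at most four points, with positions in two intervals at distance $\Delta$. Let $f_1,f_2$ be functions of the respective induced partitions at time $s$, bounded by 2. Then $|\operatorname{cov}(f_1,f_2)|\le C(1+s)/\Delta$.*

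*Proof.* The conditional expectations of $f_1$ and $f_2$ given the history are bounded martingales of finite variation. Each jumps only when its own partition changes. The covariance is thus at most $C$ times the expected number of simultaneous changes.

A cut cannot change both partitions. A merger can do so only if some lineage contains points from both sets. Two points from different sets separate at rate at least $\Delta$ and join at rate at most 1, so they share a lineage at time $v$ with probability at most $e^{-v\Delta}+1/\Delta$. Integrating over $v\le s$ proves the claim. ∎

*Proof of Proposition 1.* The proof combines a Lindeberg comparison with the smoothing argument used for Yurinskii's coupling (Pollard, 2002, Chapter 10).

**Step 1: A martingale.** Let $V_{ij}(s)$ be the measure of the set of $x$ for which $(i,x)$ and $(j,x)$ are in different lineages. Let $D_{ij}(s)$ count the mutations up to time $s$ that distinguish $i$ from $j$, and put $t_{ij}=t\,1\{z_i\ne z_j\}$. Define $M_{ii}=0$ and, for $i\ne j$,
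$$M_{ij}(s)=L-V_{ij}(s)+L\min(s,t_{ij})-D_{ij}(s)/(2\theta).$$
The term $D_{ij}/(2\theta)$ increases at mean rate $V_{ij}$. The process $V_{ij}$ equals $L$ before $t_{ij}$, and decreases at mean rate $V_{ij}$ afterwards. Hence $M$ is a martingale.

A mutation gives a jump with entries in $\{0,-1/(2\theta)\}$. A merger of lineages $a,b$ gives a jump $J^{ab}$, where $J^{ab}_{ij}$ is the measure of the set of $x$ for which one of $(i,x),(j,x)$ lies in $a$ and the other in $b$. Therefore
$$\sum_{\{a,b\}}J^{ab}_{ij}J^{ab}_{i'j'}=\iint1_{\mathcal E_s(x,y)}\,dx\,dy.\tag{4}$$
By (3), the mean of (4) is at most $CLe^{-s/2}\min(L,1/s)$. Mutations add at most $CLe^{-s}$ to the mean covariance rate. So $M$ is bounded in $L^2$, and $\mathrm EM_{ij}(\infty)^2\le CL\log L$.

The $D_{ij}(\infty)$ are the squared distances between the columns of $X$. Thus $G=-\frac12HD(\infty)H$, which gives
$$\tilde Y=\lambda uu^T+L^{-1/2}HM(\infty)H.\tag{5}$$

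**Step 2: The comparison process.** Put $s_0=L^{-2/3}$ and $s_1=L^{-1/8}$, and note that $t\le\sqrt{n/L}<s_1$. Define a martingale $M^*$ with independent increments as follows.

- Up to time $s_1$, its entries above the diagonal are independent compensated Poisson sums. For $s>t_{ij}$, entry $ij$ jumps by $v$ at rate $4s^2Le^{-2sv}\,dv$.
- After time $s_1$ it is Gaussian. Its covariance rate $\bar Q(s)$ is the mean covariance rate of $M$ in the model with $t=0$.

View symmetric matrices with zero diagonal as vectors of their upper entries, with Euclidean norm $|\cdot|$. Put $\sigma=\sqrt{L/n}$. Let $f$ take values in $[0,1]$, with derivatives of order $m=1,2,3$ bounded by $C\sigma^{-m}$ as multilinear forms. We claim that
$$|\mathrm Ef(M(\infty))-\mathrm Ef(M^*(\infty))|\le Cn^5L^{-1/8}\log L=o(1).\tag{6}$$

The function $f_s(y)=\mathrm Ef(y+M^*(\infty)-M^*(s))$ obeys the same bounds as $f$. Put
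$$\rho(J)=f_s(M(s)+J)-f_s(M(s))-\nabla f_s(M(s))\cdot J.$$
By Dynkin's formula, the difference in (6) is the integral over $s$ of the mean difference between the two generators, applied to $f_s$ at $M(s)$. A jump generator is the sum of $\rho(J)$ over the possible jumps, weighted by their rates. We bound the difference separately for early and late times.

**Step 3: Times $s\le s_1$.** Since $|\rho(J)|\le C|J|^2/\sigma^2$, mutations contribute at most $Cn^2Ls_1/\sigma^2=Cn^3s_1$.

For the other jumps with $s\le s_0$, use $|\rho(J)|\le C|J|/\sigma$. In both processes the rate-weighted sum of $|J|$ is at most $n^2L$. These times therefore contribute at most $Cn^{5/2}L^{-1/6}$.

Now let $s_0\le s\le s_1$. For a pair $ij$, record each cut at a position $x$ that hits a lineage containing $(i,x)$ or $(j,x)$. Where these points have already merged, add independent fictitious cuts at rate $dx$. The positions recorded by time $s$ then form a Poisson process of rate $2s$. Call the intervals into which they divide $[0,L)$ the *cells* of $ij$.

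On a cell $I$, each of the two genomes lies in a single lineage. Call $I$ *open* if the two lineages differ, and *closed* otherwise. Then $J^{ab}=\sum|I|\,\Omega_{ij}$, summed over the open cells of all pairs whose two lineages are $a$ and $b$.

Two positions at distance $\Delta$ lie in one cell with probability $e^{-2s\Delta}$, and in one closed cell with probability at most $se^{-2s\Delta}$. For each pair, therefore,
$$\mathrm E\sum_{I\text{ closed}}|I|^2\le L.\tag{7}$$

The inequality $|\rho(J+J')-\rho(J)-\rho(J')|\le C|J||J'|/\sigma^2$ lets us replace each $\rho(J^{ab})$ by $\sum\rho(|I|\Omega_{ij})$. The total error is at most $C\chi/\sigma^2$, where
$$\chi=\sum_{\{a,b\}}\Big(\sum_{i<j}J^{ab}_{ij}\Big)^2-\sum_{i<j}\ \sum_{I\text{ open}}|I|^2.$$
Expand the first sum by (4) and apply (2). We have $\int_0^\infty\phi^2\,d\Delta=2s$ and $\int_0^\infty\phi e^{-s\Delta}\,d\Delta\le1$. Each term thus has mean $O(L)$, apart from a contribution $\iint e^{-2s|x-y|}\,dx\,dy$ when $\kappa=2$. That contribution is the mean sum of squares of all cells of the pair. By (7), it follows that $\mathrm E\chi\le Cn^4L$.

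By (7) we may also add the closed cells. The integrated error from these two changes is at most $Cn^5s_1$.

For each pair with $s>t_{ij}$, it remains to compare $\sum_I g(|I|)$ with $\int g(v)\,4s^2Le^{-2sv}dv$, where $g(v)=\rho(v\Omega_{ij})$. The function $g$ is random, but
$$g(v)=\int_0^\infty g''(w)(v-w)_+\,dw,\qquad |g''|\le C/\sigma^2 .$$
So the difference is at most
$$C\sigma^{-2}\int_0^\infty\Big|\sum_I(|I|-w)_+-Le^{-2sw}\Big|\,dw.$$
The sum is the measure of the set of $x\in[0,L-w]$ with no recorded cut in $[x,x+w]$. It has mean $(L-w)_+e^{-2sw}$. Since disjoint intervals are independent, its variance is at most $Le^{-2sw}/s$. The integral therefore has mean at most $C(L^{1/2}s^{-3/2}+s^{-2})$. Summing over pairs and integrating from $s_0$ gives an error of at most $Cn^3L^{-1/6}$.

**Step 4: Times $s>s_1$.** Each entry of the covariance rate $Q(s)$ of $M$ is the sum of (4) and a mutation term. The latter is $(4\theta)^{-1}$ times the integral over $x$ of the number of lineages that separate both pairs at $x$. This number is at most 2.

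Split (4) at $|x-y|=r=L^{1/4}$. By (3), the far part has mean at most
$$CLe^{-s/2}/(s^2r),\tag{8}$$
whose integral over $s>s_1$ is $O(L^{7/8})$.

For $s\le2\log L$, Lemma 2 bounds the variance of the near part and the mutation term by
$$CLr^2\{r+(1+s)\log L\}\le CL^{7/4}.$$
Their mean differs from its value at $t=0$ by at most $CLrt\le CL^{7/8}$, because the two chains on four points can be coupled to agree with probability at least $1-6t$. Times $s>2\log L$ contribute $O(1)$, by Step 1. For every entry, then,
$$\int_{s_1}^\infty\mathrm E|Q-\bar Q|\,ds\le CL^{7/8}\log L .$$
There are at most $n^4$ entries. The second-order terms of the generators thus contribute at most $Cn^5L^{-1/8}\log L$.

The Taylor remainder of a jump is at most $C\min(|J|^2/\sigma^2,|J|^3/\sigma^3)$. Jumps with all entries at most $4r$ in absolute value contribute at most
$$C\frac{nr}{\sigma}\cdot\frac{n^2L\log L}{\sigma^2}=Cn^{9/2}L^{-1/4}\log L.$$
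For the other jumps, $|J|^2\le n^2\sum_{i<j}J_{ij}^21\{J_{ij}>4r\}$. In a set of measure greater than $4r$, at least half of all pairs of positions are more than $r$ apart. By (8), these jumps contribute at most $Cn^5L^{-1/8}$. This proves (6).

**Step 5: Coupling.** Let $\Gamma$ be symmetric, with zero diagonal and independent standard normal upper entries. Then $\sigma\|\Gamma\|\le3\sqrt L$ with high probability. For a closed set $F$, take neighborhoods in the operator norm and put
$$f(y)=P(y+\sigma\Gamma\in F^{3\sqrt L}).$$
Differentiating the Gaussian density gives the derivative bounds of Step 2. Moreover, $f\ge1-o(1)$ on $F$ and $f=o(1)$ outside $F^{6\sqrt L}$, uniformly in $F$. By (6) and Strassen's theorem, there is a coupling with $\|M(\infty)-M^*(\infty)\|\le6\sqrt L$ with high probability.

The jumps of $M^*_{ij}/\sqrt L$ have total intensity
$$\ell^{-3}\,d\ell\int_{2t_{ij}\sqrt L\,\ell}^{2s_1\sqrt L\,\ell}\tfrac12v^2e^{-v}\,dv.\tag{9}$$
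For $\ell>\sqrt n$, the upper limit is at least $2L^{3/8}$. The lower limit is zero within populations, and at least $2n^{\epsilon/2}$ between them. These intensities therefore differ from that of $\Pi$ by total mass $o(1)$, and we may identify the large jumps with $\Pi$.

Let $B$ be the rest of $HM^*(\infty)H/\sqrt L$. It is independent of $\Pi$ and has three parts.

- The compensator of the large jumps has entries at most $n^{-1/2}$, and hence norm at most $\sqrt n$.
- The compensated small jumps have size at most $\sqrt n$, and by (9) they have variance $O(\log L)$ per entry. Tropp's bound gives norm $O_P(\sqrt n\log L)$.
- The law of the Gaussian part $S=HSH$ is invariant under permutations of the individuals. Hence $\mathrm ES^2$ is a multiple of $H$, and its trace is $O(n^2\log L)$. Tropp's bound again gives norm $O_P(\sqrt n\log L)$.

Together with (5), this proves the proposition. ∎

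## B Proof of Theorem 1

Write $A_x$ for the part of $A$ formed by the edges longer than $x$. For $x\ge\sqrt n$, the expected number of these edges is $(1+o(1))n^2/(8x^2)$. The number meeting a given individual is Poisson with mean at most $n/(4x^2)$.

**Lemma 3.** *(i) With high probability, no individual meets more than $\log n$ edges. Also $\|A\|_F\prec n$. Uniformly over the matrices $A'$ formed by subsets of the edges,*
$$\|A'u\|+\|HA'H-A'\|=O_P(\sqrt n\log n).$$

*(ii) Suppose $x/n^{3/4}\to\infty$, and put $x'=(xn^{3/4})^{1/2}$. With high probability, the edges longer than $x'$ are disjoint and $\|A-A_{x'}\|\le3x'=o(x)$.*

*Proof.* The degree bound follows from the Poisson tail. The longest edge is $O_P(n)$, so a truncated first moment gives $\sum\ell^2=O_P(n^2\log n)$. By the Cauchy–Schwarz inequality,
$$\|A\|_F^2\le\|A\mathbf 1\|^2\le2\log n\sum\ell^2 .$$
Since $A$ has nonnegative entries, $\|A'u\|$ and $\|A'\mathbf 1\|/\sqrt n$ are both at most $\|A\mathbf 1\|/\sqrt n$. This proves (i).

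The expected number of adjacent pairs of edges longer than $x'$ is at most $n^3/x'^4\to0$. The expected number of individuals meeting three edges longer than $n^{0.7}$ is at most $n^{-0.2}$. Bounding the norm by the largest row sum gives $\|A-A_{x'}\|\le2x'+n^{0.7}\log n$, which proves (ii). ∎

With $x$ as in Lemma 3(ii) and $P=I-uu^T$, we obtain
$$Y=\lambda uu^T+PA_{x'}P+o_P(x),\qquad PA_{x'}P=A_{x'}+o_P(x)\tag{10}$$
in operator norm. The same holds for $\tilde Y$. The nonzero eigenvalues of $A_{x'}$ are $\pm\ell$, with eigenvectors $(e_i\pm e_j)/\sqrt2$. The upper eigenvalues of $Y$ and $\tilde Y$ are therefore within $o_P(x)$ of the ordered list consisting of $\lambda$ and the edge lengths.

**Part (b).** Take $x=n$, and pass to a subsequence along which $\tau$ converges. The lengths divided by $n$ converge to a Poisson process with a continuous intensity and infinitely many points. Its points are distinct, and differ from the limit of $\lambda/n=\sqrt\tau/2$. The Davis–Kahan inequality and (10) give (b).

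**Part (a).** Here $\lambda/n^{3/4}\to\infty$, so we take $x=\lambda$. Suppose first that $k$ has a finite limit. With high probability no length lies within $o(\lambda)$ of $\lambda$. By (10), one eigenvector is then $u+o_P(1)$. The number of eigenvectors before it equals the number of edges longer than $\lambda$, which gives the Poisson limit.

By passing to subsequences, it remains to treat $k\to\infty$ with $k=o(\sqrt n)$. It suffices to find an eigenvalue $\lambda(1+o_P(1))$ of $Y$, with eigenvector $u+o_P(1)$, whose distance from the other eigenvalues tends to infinity. Proposition 1 then transfers the eigenvector to $\tilde Y$, and (10) gives $j^*/k\to1$.

*Removing the nearby edges.* Let $Y_0$ be $Y$ without the edges of length in $[\lambda/2,2\lambda]$. By the argument for (10), $Y_0$ has a simple eigenvalue $y_0=\lambda(1+o_P(1))$ at distance at least $\lambda/3$ from its other eigenvalues. Since $\|(Y_0-\lambda)u\|\prec\sqrt n$, its unit eigenvector $u_0$, with a suitable sign, satisfies
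$$\|u_0-u\|\prec\sqrt n/\lambda\le n^{-1/4}.\tag{11}$$

Let $R_0$ be the inverse of $Y_0-y_0$ on $u_0^\perp$, extended by zero. Then $\|R_0\|\le3/\lambda$ and
$$y_0R_0+I=R_0Y_0+u_0u_0^T .$$
Put $h_i=He_i$. Since $\|Y_0\|_F\prec n$, this identity gives
$$\sum_{i\ne j}(h_i^TR_0h_j)^2\prec n^2/\lambda^4.\tag{12}$$
If $i$ meets no edge of $Y_0$ longer than $x'$, then $\|Y_0e_i\|=o(\lambda)$. The identity then also gives $\lambda R_0h_i=-h_i+o(1)$, uniformly in such $i$.

Condition on $Y_0$, in an event of high probability on which these statements hold. The removed edges form an independent Poisson process of total mean $O(k)$. By Lemma 3(ii), with high probability they are disjoint and avoid the edges of $Y_0$ longer than $x'$.

Write $Y=Y_0+UDU^T$. For each removed edge, $U$ has the two columns $h_i,h_j$, and $D$ has the diagonal block $\ell\Omega$, where $\Omega=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Note that $\|U\|\le1$. Put
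$$T=D^{-1}+U^TR_0U,\qquad w=U^Tu_0.$$
We shall show that
$$\|T^{-1}\|=O_P(k\lambda),\qquad\|T^{-1}w\|=O_P(k\lambda/\sqrt n),\qquad w^TT^{-1}w=O_P(k\lambda/n).\tag{13}$$

*The diagonal blocks.* The block of $T$ belonging to an edge $e$ is
$$T_e=\ell^{-1}\Omega-\lambda^{-1}\begin{pmatrix}a&b\\b&d\end{pmatrix},\qquad a,d=1+o(1),\quad b=o(1).$$
The numbers $a,b,d$ depend on the pair, but not on $\ell$. On $[\lambda/2,2\lambda]$ the determinant has one zero. It is simple, and lies at $\ell_e^0=\lambda/(b+\sqrt{ad})$. Hence
$$T_e^{-1}=\frac{\lambda^2P_e}{\ell-\ell_e^0}+O(\lambda),\tag{14}$$
where $P_e$ is bounded and does not depend on $\ell$.

Put $\xi_e=\lambda/|\ell-\ell_e^0|$ and fix a large $K$. The probability that some $\xi_e$ exceeds $Kk$ is at most $C/K$. We may therefore restrict the Poisson process to edges that have $\xi_e\le Kk$ and avoid the edges of $Y_0$ longer than $x'$.

Given the pair, $\ell/\lambda$ has a bounded Lipschitz density before this restriction. After it,
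$$\mathrm E\xi_e\le C\log(Kk),\qquad\mathrm E\xi_e^2\le CKk,\qquad\|\mathrm ET_e^{-1}\|\le C\lambda.$$
The last bound holds because the excluded interval is symmetric about the pole in (14).

Let $T_d$ be the block diagonal part of $T$, and let $S$ be diagonal with blocks $(\lambda\xi_e)^{1/2}I_2$. Then $\|S^{-1}T_d^{-1}S^{-1}\|\le C$ and $\|S\|^2\le Kk\lambda$. Each pair has intensity $O(k/n^2)$. With $w_0=U^Tu$, first moments and (11) give
$$\|T_d^{-1}w\|^2=O_P(k^2\lambda^2/n),\qquad\|Sw\|^2\prec k\lambda/n,\qquad\|S(w-w_0)\|^2\prec n^{-1/2}k\lambda/n.$$
The entries of $w_0$ are $\pm n^{-1/2}$. The Poisson sum $w_0^TT_d^{-1}w_0$ therefore has mean $O(k\lambda/n)$ and variance $O(Kk^2\lambda^2/n^2)$. Replacing $w_0$ by $w$ changes it by $\prec n^{-1/4}k\lambda/n$. Thus (13) holds with $T_d$ in place of $T$.

*The off-diagonal blocks.* Summing over pairs of disjoint edges and using (12), we get
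$$\|S(T-T_d)S\|_F^2\prec\lambda^2\cdot\frac{k^2}{n^2}\cdot\frac{n^2}{\lambda^4}=\frac{k^2}{\lambda^2}\le n^{-1/2}.$$
A Neumann series gives $T^{-1}=T_d^{-1}+SNS$ with $\|N\|\prec n^{-1/4}$. The bounds on $S$ and $Sw$ now prove (13).

*Conclusion.* By the Woodbury formula, the compression of $Y-y_0$ to $u_0^\perp$ has inverse $R_0-R_0UT^{-1}U^TR_0$. Write $1/\beta$ for its norm, which is $O_P(k/\lambda)$ by (13). By interlacing, $Y$ has at most one eigenvalue in $(y_0-\beta,y_0+\beta)$.

The vector $v=u_0-R_0UT^{-1}w$ satisfies
$$\|v-u_0\|=O_P(k/\sqrt n)=o_P(1),\qquad(Y-y_0)v=(w^TT^{-1}w)\,u_0.$$
The norm of this residual, divided by $\beta$, is $O_P(k^2/n)=o_P(1)$. Hence $Y$ has an eigenvalue $y_0+o_P(\beta)=\lambda(1+o_P(1))$ with eigenvector $u+o_P(1)$. With high probability its distance from the other eigenvalues is at least $\beta/2$. Finally, $\beta\to\infty$ in probability because $\lambda/k\to\infty$. ∎

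## C Proof of Theorem 2

Suppose that $u$ were close to an eigenvector. Inserting an edge of a suitable length would then move a large weight onto its two endpoints. By the Mecke formula, the edges already present must carry the corresponding weight on average, and the total available weight is limited. We make this precise through the resolvent.

We may assume $\tau\le1$, since otherwise the stated bound tends to one. Put
$$\delta=(\sqrt n/\lambda)^{1/2},\qquad\gamma=10\lambda/\sqrt n+\sqrt k\,\delta^{1/4},\qquad W=[\lambda-\delta\lambda,\lambda+\delta\lambda].$$
Then $n^{-1/4}\le\delta\le2n^{-\epsilon/4}$, $\gamma\to\infty$ and $\gamma=o(\delta\lambda)$. For real $y$, define
$$\zeta=y+\mathrm i\gamma,\qquad R=(Y-\zeta)^{-1},\qquad g=Ru,\qquad m=u^Tg.$$
Let $y_a$ be the eigenvalues of $Y$, and let $\omega_a$ be the squared coefficients of $u$ in the corresponding eigenbasis. Integration gives
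$$\frac\gamma\pi\int\|g\|^2dy=1,\qquad\Psi:=\frac\gamma\pi\int|m|^2dy=\sum_{a,b}\frac{4\gamma^2\omega_a\omega_b}{4\gamma^2+(y_a-y_b)^2}.\tag{15}$$

When $\|\tilde Y-Y\|\le6$, every unit eigenvector of $\tilde Y$ is within $6/\sqrt\gamma$ of the spectral subspace of $Y$ for an interval of length $2\sqrt\gamma$. Some such interval thus has total weight $\sum\omega_a\ge r_{\max}^2-o(1)$. Therefore
$$\mathrm Er_{\max}^4\le\mathrm E\Psi+o(1),\tag{16}$$
and it remains to bound $\mathrm E\Psi$.

**Step 1: Few eigenvalues lie near $\lambda$.** By Lemma 3(i), with high probability
$$\|Y-\lambda uu^T-A_{\delta\lambda}\|\le2\delta\lambda\log n.$$
Delete from $A_{\delta\lambda}$ the edges longer than $\lambda/(2\log n)$ that meet another of its edges. Their expected number is at most
$$Ck(\log n)^2\,\frac{n}{(\delta\lambda)^2}=Ck\delta^2(\log n)^2.$$
What remains is the direct sum of isolated edges and a matrix of norm at most $\lambda/2$. Its eigenvalues within $4\delta\lambda\log n$ of $\lambda$ are edge lengths, and the expected number of lengths in that interval is $O(k\delta\log n)$.

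The deleted edges and $\lambda uu^T$ form a perturbation of rank $\prec1+k\delta^2$. By interlacing and Weyl's inequality, the number $N$ of eigenvalues of $Y$ within $2\delta\lambda$ of $\lambda$ satisfies $N\prec1+k\delta$. Since $\gamma^2\ge k\delta^{1/2}$ and $\gamma\ge\delta^{-2}$,
$$\sup_{y\in W}\|R\|_F^2\le\frac N{\gamma^2}+\frac n{(\delta\lambda)^2}\prec\delta^{1/2}.\tag{17}$$

**Step 2: Most individuals are regular.** Put $B'=Y-\lambda uu^T-A_{\sqrt n\log n}$, so that $\|B'\|\prec\sqrt n$. For $y\in W$, call $i$ *regular* if it meets no edge longer than $\sqrt n\log n$ and $\|RB'e_i\|\le1/10$.

The first requirement fails for $O_P(n/\log^2n)$ individuals. For the second, (17) gives $\sum_i\|RB'e_i\|^2\prec n\delta^{1/2}$. Hence there is an event $\mathcal G$ of high probability on which the following hold, with deterministic error terms:

- for every $y\in W$, all but $o(n)$ individuals are regular;
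- $\|B'\|+\|(Y-\lambda)u\|=o(\delta\lambda)$.

We work on $\mathcal G$ until Step 4. For regular $i$, we have $Yh_i=Ye_i=\lambda u_iu+B'e_i$. Therefore
$$\|\zeta Rh_i+h_i\|=\|RYe_i\|\le\frac{\lambda}{\gamma\sqrt n}+\frac1{10}\le\frac15.\tag{18}$$
The $i$th coordinate of $(Y-\zeta)g=u$ reads $\zeta g_i=\lambda mu_i+(B'g)_i-u_i$. Since $\zeta/\lambda\to1$ and $|m|\le\|g\|$, this gives
$$\sum_{i\text{ regular}}|g_i-mu_i|^2\le o(1)\|g\|^2+C\lambda^{-2}.\tag{19}$$

**Step 3: Inserting one edge.** Take distinct regular $i,j$ with the same label, and put $U=(h_i,h_j)$ and $F=U^TRU$. By (18),
$$-\lambda\operatorname{Re}F=\begin{pmatrix}a&b\\b&d\end{pmatrix},\qquad|a-1|,\ |d-1|,\ |b|\le\tfrac14 .$$
Since $\operatorname{Im}R=\gamma R^*R$, (18) also gives $\|\operatorname{Im}F\|\le C\gamma/\lambda^2$. Define
$$\ell_0=\frac{\lambda}{b+\sqrt{ad}}\in[2\lambda/3,2\lambda],\qquad q=\frac{(\sqrt d,\sqrt a)^T}{\sqrt{a+d}}.$$
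Then $q^T\{I+\ell_0(\operatorname{Re}F)\Omega\}=0$. Hence $\|q^T(I+\ell F\Omega)\|\le C\gamma/\lambda$ whenever $|\ell-\ell_0|\le\gamma$.

Let $g'$ be the vector $g$ after insertion of the edge $(\{i,j\},\ell)$. Both $g$ and $g'$ are orthogonal to $\mathbf 1$, and the resolvent identity gives $(I+\ell F\Omega)U^Tg'=U^Tg$. For $|\ell-\ell_0|\le\gamma$, it follows that
$$|g_i'|^2+|g_j'|^2\ge c\,\frac{\lambda^2}{\gamma^2}\,|q_1g_i+q_2g_j|^2.\tag{20}$$

Because $u_i=u_j$ and $q_1+q_2\ge1$,
$$|q_1g_i+q_2g_j|^2\ge\frac{|m|^2}{2n}-|g_i-mu_i|^2-|g_j-mu_j|^2.$$
There are at least $n^2/5$ such pairs. By (19),
$$\sum_{\{i,j\}}|q_1g_i+q_2g_j|^2\ge\frac n{10}\left\{|m|^2-o(1)\|g\|^2-C\lambda^{-2}\right\}.\tag{21}$$

**Step 4: Counting the weight on the edges.** Consider the edges with length in $[\lambda/2,3\lambda]$ that meet no other such edge. Let $\mathcal S$ be the set of their endpoints, and put $\Phi(y)=\sum_{i\in\mathcal S}|g_i|^2$. Then
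$$\Phi\le2\|g-mu\|^2+2|m|^2|\mathcal S|/n.$$
Here $\|g-mu\|^2=\|g\|^2-|m|^2$ and $\mathrm E|\mathcal S|\le Ck=o(n)$. By (15),
$$\frac\gamma\pi\,\mathrm E\int\Phi\,dy\le2(1-\mathrm E\Psi)+o(1).\tag{22}$$

For a lower bound, apply the Mecke formula conditionally on $B$. An edge inserted as in Step 3 has length in $[\lambda/2,3\lambda]$ and meets no other such edge, so it is counted in $\Phi$. The interval $|\ell-\ell_0|\le\gamma$ has intensity at least $c\gamma/\lambda^3$. For $y\in W$, (20) and (21) therefore give
$$\mathrm E\Phi(y)\ge\frac{cn}{\lambda\gamma}\,\mathrm E\left[1_{\mathcal G}\left\{|m|^2-o(1)\|g\|^2-C\lambda^{-2}\right\}\right].$$

The density $(\gamma/\pi)\|g\|^2$ is the convolution of $\sum_a\omega_a\delta_{y_a}$ with a Cauchy density of scale $\gamma$. On $\mathcal G$ it has mass $o(1)$ outside $W$, because both $\|(Y-\lambda)u\|$ and $\gamma$ are $o(\delta\lambda)$. The same then holds for $(\gamma/\pi)|m|^2$. Integrating over $W$ and comparing with (22) gives
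$$\frac{cn}{\lambda\gamma}\{\mathrm E\Psi-o(1)\}\le2(1-\mathrm E\Psi)+o(1).$$
Finally, $\lambda\gamma/n=\frac52\sqrt n\,\tau+o(1)$. Solving for $\mathrm E\Psi$ and using (16) proves the theorem. ∎

## D Proof of Theorem 3

By Proposition 1 and Lemma 3(i),
$$\|\tilde Y-\lambda uu^T-A\|=O_P(\sqrt n\log L).$$
Since $\operatorname{tr}A=0$ and $\lambda/n\le\sqrt n$, we have $\operatorname{tr}\tilde Y/(n-1)=O_P(\sqrt n\log L)$. Hence $\operatorname{tr}G=\theta nL(1+o_P(1))$, and
$$\frac1{\theta\sqrt L}\left(G-\frac{\operatorname{tr}G}{n-1}H\right)=\lambda uu^T+A+B'',\qquad\|B''\|=O_P(\sqrt n\log L).$$

In these units, the truncation level $b$ is of order $\sqrt n(\log L)^2$. With high probability, all entries of $\lambda uu^T+B''$ are smaller than $b$ in absolute value. Truncation then only replaces $A$ by a symmetric matrix $A'$ with entries in $[0,2b]$, supported on the edges of $\Pi$.

The degree bound in Lemma 3(i) gives $\|A'\|\le2b\log n$, so $\|A'+B''\|\prec\sqrt n$. By (A2), $\lambda\ge n^{(1+\epsilon)/2}/2$. The Davis–Kahan inequality now gives $|\tilde u^Tu|\to1$ in probability. ∎
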